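\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\NP}{\mathrm{NP}}
\DeclareMathOperator{\sgn}{sgn}

\title[Linear and amenable sandwiches]{Linear and amenable sandwiches for Promise Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

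\begin{document}

\begin{abstract}
The standard way to solve a promise problem $\PCSP(\A,\B)$ is to find a sandwich $\A\to\C\to\B$ with tractable $\CSP(\C)$. Sometimes $\C$ has to be infinite, and it has been asked whether an $\omega$-categorical $\C$ will do. We give $3$-element structures with an affine sandwich such that $\CSP(\C)$ is $\NP$-hard for every sandwich $\C$ on which some amenable group of automorphisms has finitely many orbits of triples. This includes every $\C$ with an $\omega$-categorical Ramsey expansion.

The proof rests on a dichotomy. Let $\bS$ be the structure that records the possible signs in $x+y+z=0$ and in $x\neq0$, and let $\A\to\bS$ be any finite structure with a zero and negatives. Then either $\A$ and $\bS$ sandwich one fixed structure, whose $\CSP$ is solved by repeated Gaussian elimination, or $\PCSP(\A,\bS)$ is $\NP$-hard. The two cases can be told apart in polynomial time.
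\end{abstract}

\maketitle

\section{Introduction}

For a relational structure $\C$, the Constraint Satisfaction Problem $\CSP(\C)$ asks whether a given finite structure $\X$ has a homomorphism $\X\to\C$. Its promise version~\cite{AGH,BG21} depends on two structures $\A\to\B$:

\medskip
\begin{tabular}{ll}
\multicolumn{2}{l}{$\PCSP(\A,\B)$}\\
Input: & a finite structure $\X$ such that $\X\to\A$ or $\X\not\to\B$\\
Output: & yes in the first case, no in the second
\end{tabular}
\medskip

\noindent
If $\A\to\C\to\B$, then $\C$ is a \emph{sandwich} for $\A$ and $\B$, and every algorithm for $\CSP(\C)$ solves $\PCSP(\A,\B)$. We call $\C$ \emph{tractable} if $\CSP(\C)$ is in P. Brakensiek and Guruswami~\cite{BG19} conjectured that every tractable $\PCSP$ over finite structures has a tractable sandwich. Deng, El Sai, Manders, Mayr, Nakkirt and Sparks~\cite{DEM} studied the corresponding {\bf meta question}:
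\begin{quote}
Which finite $\A,\B$ have a tractable sandwich, and how large must it be?
\end{quote}

They found Boolean $\A,\B$ that need a sandwich of size $3$, and Kazda, Mayr and Zhuk~\cite{KMZ} replaced $3$ by any prime. Barto~\cite{Ba} had shown that 1-in-3 versus Not-All-Equal needs an infinite sandwich; see~\cite{AB} for more such examples. These lower bounds assume $\mathrm{P}\neq\NP$.

Among infinite structures, the algebraic theory of $\CSP$ extends best to the \emph{$\omega$-categorical} ones. These are the countable structures whose automorphism group has finitely many orbits of $k$-tuples for every $k$. Barto, Bul\'in, Krokhin and Opr\v{s}al~\cite{BBKO} asked whether tractable sandwiches can be found among them (see also~\cite{KO}). Mottet~\cite{Mo} and Pinsker et al.~\cite{PRS} showed that $\omega$-categorical sandwiches do solve more problems than finite ones. In the other direction, Guzm\'an-Pro~\cite{GP} showed that sandwiches definable in the logic GMSNP do not.

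Our main result, Theorem~\ref{thm:amenable}, is a lower bound for a much larger class. We give $3$-element structures $\A_0,\bS$ with an affine sandwich such that every sandwich on which an amenable group of automorphisms has finitely many orbits of triples is $\NP$-hard. This covers all structures that are interpretable in an $\omega$-categorical Ramsey structure, for example in $(\Q,<)$, the random graph, the atomless Boolean algebra or a vector space over a finite field. No finite boundedness or other effectiveness assumption is needed. The only $\omega$-categorical structures that we know to fail our hypothesis come from Hrushovski's construction~\cite{EHN}. We do not settle the question for arbitrary $\omega$-categorical structures, nor for the particular pair 1-in-3, Not-All-Equal.

For the proof we first answer the meta question for an infinite family of pairs $\A,\bS$. Here $\bS$ is a fixed structure of signs, and $\A$ is any finite structure with a zero and negatives. By Theorem~\ref{thm:dichotomy}, $\PCSP(\A,\bS)$ is $\NP$-hard unless one particular tractable structure $\bL$ is a sandwich, and this can be tested in polynomial time. In contrast, Larrauri~\cite{La} showed that for general $\A,\B$ already solvability by integer linear equations is undecidable.

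Two earlier dichotomies are close to ours. Ciardo et al.~\cite{CKK} fix Not-All-Equal on the right and vary the left side over symmetric ternary relations in which every triple has a repeated entry. Banakh and Kozik~\cite{BK} treat Boolean $\PCSP$s whose polymorphisms are linear threshold functions. In our setting the polymorphisms need not be linear, and the main work is to extract a linear structure from them.

\section{Linear sandwiches}

From now on every structure has one ternary relation $R$ and one unary relation $N$. We think of them as $x+y+z=0$ and $x\neq0$. The \emph{sign structure} $\bS$ has domain $\{-1,0,1\}$ and
\begin{align*}
R^\bS&:=\{(0,0,0)\}\cup\{(x,y,z)\ :\ \{-1,1\}\subseteq\{x,y,z\}\},\\
N^\bS&:=\{-1,1\}.
\end{align*}
The \emph{leading term structure} $\bL$ consists of the monomials $ct^d$ with $c\in\R$, $d\in\Z$, including $0$. The relation $N^\bL$ contains the nonzero monomials. A triple $(u,v,w)$ is in $R^\bL$ if it is $(0,0,0)$ or if the highest power of $t$ that occurs in $u,v,w$ cancels in $u+v+w$. Taking the sign of the coefficient is a homomorphism $\sgn\colon\bL\to\bS$.

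We say $\A$ \emph{has negatives} if there is an element $0\in A$ with $(0,0,0)\in R^\A$ such that for every $a\in A$ there is $a'\in A$ for which all permutations of $(a,a',0)$ are in $R^\A$. Apart from this, $R^\A$ and $N^\A$ are arbitrary. For example, $A$ may be any subset of an abelian group with $0\in A=-A$, and $R^\A$ the set of triples with sum $0$.

\begin{theorem}\label{thm:dichotomy}
Let $\A$ be a finite structure with negatives such that $\A\to\bS$.
\begin{enumerate}
\item\label{it:P} $\CSP(\bL)$ is in $\mathrm{P}$. Hence one can decide in polynomial time whether $\A\to\bL$, and if so, then $\PCSP(\A,\bS)$ is in $\mathrm{P}$.
\item\label{it:hard} If $\A\not\to\bL$, then $\PCSP(\A,\bS)$ is $\NP$-hard.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. A \emph{labeling} of a structure $\X$ is a map $\lambda\colon X\to\R$ with
\[ \lambda(x)+\lambda(y)+\lambda(z)=0\quad\text{for all }(x,y,z)\in R^\X. \]
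We call $\X$ \emph{rigid} if it has no nonzero labeling. The following algorithm is a form of the removal of linear autarkies in satisfiability testing~\cite{Ku}.

\begin{lemma}\label{lem:peel}
For finite $\X$ one can compute in polynomial time a rigid, possibly empty, induced substructure $\X^*$ such that $\X\to\bL$ iff $X^*\cap N^\X=\emptyset$. If $\X$ has negatives, then $X^*$ contains $0$ and all negatives of its elements.
\end{lemma}

\begin{proof}
Let $\X_0:=\X$. As long as $\X_i$ is not rigid, find a nonzero rational labeling $\lambda_i$ by Gaussian elimination, and let $\X_{i+1}$ be the substructure induced on $\lambda_i^{-1}(0)$. After at most $|X|$ steps we reach a rigid $\X^*$. A labeling maps $0$ to $0$ and negatives to negatives, which gives the last claim.

If $X^*\cap N^\X=\emptyset$, map $X^*$ to $0$ and $x\in X_i\setminus X_{i+1}$ to $\lambda_i(x)t^{-i}$. This is a homomorphism to $\bL$. Conversely suppose that some $h\colon\X\to\bL$ does not vanish on $X^*$, and let $t^d$ be the highest power in $h(X^*)$. Then the coefficient of $t^d$ in $h(x)$ defines a nonzero labeling of $\X^*$, a contradiction.
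\end{proof}

Both of our hardness proofs start from smooth label cover. An instance $\Psi$ is a bipartite multigraph with parts $V,U$, two finite sets $D,E$, and a map $\pi_e\colon D\to E$ for every edge $e$. An assignment of labels from $D$ to $V$ and from $E$ to $U$ \emph{satisfies} $e=(v,u)$ if $\pi_e$ maps the label of $v$ to the label of $u$. The instance is \emph{$\varepsilon$-smooth} if for all $v\in V$ and distinct $i,j\in D$ at most an $\varepsilon$-fraction of the edges $e$ at $v$ have $\pi_e(i)=\pi_e(j)$.

\begin{theorem}[Khot~\cite{Kh}]\label{thm:Khot}
For every $\varepsilon>0$ there are $D,E$ such that it is $\NP$-hard to distinguish $\varepsilon$-smooth instances in which all edges can be satisfied from those in which at most an $\varepsilon$-fraction can be satisfied.
\end{theorem}

For a finite $\A$ with negatives let $\X_\Psi(\A)$ be the following structure. Take a copy of $\A^D$ for each $v\in V$ and a copy of $\A^E$ for each $u\in U$. For every edge $e=(v,u)$ and $y\in A^E$, identify $y$ in the copy of $u$ with $y\circ\pi_e$ in the copy of $v$. Also identify the zero vectors of all copies. Then a homomorphism $\X_\Psi(\A)\to\B$ yields polymorphisms $f_v\colon\A^D\to\B$ and $f_u\colon\A^E\to\B$ with
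\begin{equation}\label{eq:minor}
f_u(y)=f_v(y\circ\pi_e)\quad\text{for all }e=(v,u),\ y\in A^E.
\end{equation}

\begin{lemma}\label{lem:decode}
Let $\A$ be finite with negatives, let $\A\to\B$, and let $K\in\N$. Assume that whenever $\X_\Psi(\A)\to\B$, there are sets of labels $J_w$ for $w\in V\cup U$ such that at least half of the edges $e=(v,u)$ satisfy:
\begin{enumerate}
\item $|J_v|,|J_u|\le K$, and
\item if $\pi_e$ is injective on $J_v$, then $\pi_e(J_v)\cap J_u\neq\emptyset$.
\end{enumerate}
Then $\PCSP(\A,\B)$ is $\NP$-hard.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ with $(1/2-K^2\varepsilon)/K^2>\varepsilon$, and let $\Psi$ be as in Theorem~\ref{thm:Khot}. The structure $\X_\Psi(\A)$ can be built in polynomial time. If an assignment satisfies all edges, then evaluation at its labels is a homomorphism $\X_\Psi(\A)\to\A$.

Now assume $\X_\Psi(\A)\to\B$. By smoothness, the edges for which $|J_v|\le K$ and $\pi_e$ is not injective on $J_v$ form a fraction of at most $K^2\varepsilon$. So independent random labels from the nonempty sets $J_w$ satisfy an expected fraction of at least $(1/2-K^2\varepsilon)/K^2>\varepsilon$ of the edges.
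\end{proof}

Following~\cite{AGH,BG21} we will decode a polymorphism $f\colon\A^D\to\bS$ to a set of coordinates that can force its value. We call $J\subseteq D$ a \emph{fixing set} if there is $u\in A^J$ such that $f(x)=1$ for all $x\in A^D$ that extend $u$.

The next lemma is the core of the dichotomy. We use $f$ to compare vectors, much like a qualitative probability compares events. Such comparisons need not come from real weights~\cite{KPS}. But approximate weights can be measured against many parts of nearly equal size, an idea that goes back to de Finetti and Savage~\cite{Sa}. The case distinction in Step~4 resembles the critical index argument for halfspaces in~\cite{FGRW}.

\begin{lemma}\label{lem:fixing}
Let $\A$ be finite and rigid with $N^\A\neq\emptyset$. Assume that $\A$ has negatives that are given by an involution $a\mapsto-a$ fixing $0$. Then there exists $K\in\N$ such that every polymorphism $f\colon\A^D\to\bS$ has a fixing set of size at most $K$.
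\end{lemma}

\begin{proof}
Call two vectors over $A$ \emph{disjoint} if in each coordinate at least one of them is $0$. For disjoint $u,v$ the vectors $u+v$ and $u-v$ have their obvious meaning. A vector is \emph{on} a set of coordinates if it is $0$ elsewhere. A \emph{letter} is a vector on a single coordinate.

{\bf Step 1, the constants:}
Let $\boldsymbol\Gamma:=\A^{A\setminus\{0\}}$. We view its elements as the maps $\gamma\colon A\to A$ with $\gamma(0)=0$. Every labeling $\lambda$ of $\boldsymbol\Gamma$ satisfies $\lambda(-u)=-\lambda(u)$, and $\lambda(u+v)=\lambda(u)+\lambda(v)$ for disjoint $u,v$. It vanishes on letters because $\A$ is rigid. So $\boldsymbol\Gamma$ is rigid. In other words, the linear map that sends $h\in\R^\Gamma$ to the list of its sums over the triples in $R^{\boldsymbol\Gamma}$ is injective. Hence there is $n\in\N$ such that for all $h\in\R^\Gamma$
\begin{equation}\label{eq:rigid}
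\begin{gathered}
|h(\gamma_1)+h(\gamma_2)+h(\gamma_3)|\le2\ \text{ for all }(\gamma_1,\gamma_2,\gamma_3)\in R^{\boldsymbol\Gamma}\\
\text{implies}\quad |h(\gamma)|<n\ \text{ for all }\gamma\in\Gamma.
\end{gathered}
\end{equation}
By Ramsey's Theorem there is $M$ with the following property. For every coloring of the subsets of $\{1,\dots,M-1-2n\}$ with $9^{|\Gamma|}$ colors, there is a set $T$ of $4n+2$ elements such that the color of a subset of $T$ depends only on its size. In particular $M\ge3$. Put
\[ k_0:=2M^2+1\quad\text{and}\quad K:=2(k_0+M+2). \]

{\bf Step 2, sorting the coordinates:}
Fix $f\colon\A^D\to\bS$. Applying $f$ to the triples $(0,0,0)$ and $(u,-u,0)$ gives $f(0)=0$ and $f(-u)=-f(u)$. For disjoint $u,v$ write $u\succeq v$ if $f(u-v)\ge0$, and $u\succ v$ if $f(u-v)=1$. Thus $u\succ v$ iff $v\not\succeq u$. For pairwise disjoint vectors we have
\begin{align}
u\succeq v,\ v\succeq w\ &\Longrightarrow\ u\succeq w,\label{eq:trans}\\
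u\succeq v,\ u'\succeq v'\ &\Longrightarrow\ u+u'\succeq v+v',\label{eq:add}
\end{align}
and the conclusion is strict if one premise is. To see this, apply $f$ to the triples $(u-v,v-w,w-u)$ and $(u-v,u'-v',v+v'-u-u')$.

We claim that every nonempty $D'\subseteq D$ contains a set $P$ of one or two coordinates with a letter $\alpha\succeq0$ on $P$ such that $\alpha\succeq\beta$ for all letters $\beta$ on $D'\setminus P$.

For the proof regard the letters on $D'$ as pairs in $D'\times A$. Draw an arc from $\alpha$ to $\beta$ if their coordinates differ and $\alpha\succeq\beta$. Choose $\alpha$ from which the largest number of letters, including $\alpha$ itself, can be reached. Suppose $\beta\succ\alpha$ and $\beta'\succ\alpha$, where $\alpha,\beta,\beta'$ have three distinct coordinates. By the choice of $\alpha$ there is a path from $\alpha$ to $\beta$. By~\eqref{eq:trans} a shortest one alternates between the coordinates of $\alpha$ and $\beta$. Applying~\eqref{eq:trans} along this path gives $\beta'\succ\beta$. By symmetry $\beta\succ\beta'$, a contradiction. So $P$ can be taken to consist of the coordinate of $\alpha$ and at most one more. If $P\neq D'$, then $\alpha\succeq0$ is the case $\beta=0$. If $P=D'$, replace $\alpha$ by $0$. The claim is proved.

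Applying it repeatedly we obtain a partition $P_1,P_2,\dots$ of $D$ into sets of size at most $2$ and letters $\alpha_k\succeq0$ on $P_k$ such that
\[ \alpha_k\succeq\beta\quad\text{for every letter $\beta$ on $P_\ell$ with }\ell>k. \]
Once $D$ is exhausted, we continue with $P_k:=\emptyset$ and $\alpha_k:=0$. Let
\[ B_k:=P_k\cup P_{k+M}\cup P_{k+2M}\cup\cdots,\qquad \sigma_k:=\alpha_k+\alpha_{k+M}+\alpha_{k+2M}+\cdots. \]
Call a vector \emph{thin} if it has at most one nonzero entry in each $P_\ell$. For example, $\sigma_k$ is a thin vector on $B_k$. Comparing term by term and using~\eqref{eq:add} yields
\begin{equation}\label{eq:thin}
\sigma_k\succeq w\quad\text{if $w$ is thin on $B_\ell$, \ $\ell>k$, \ and $\ell\not\equiv k \bmod M$.}
\end{equation}

{\bf Step 3, if $f(\alpha_k)=1$, then $\alpha_k\succ\sigma_{k+M}$:}
Suppose instead that $\sigma_{k+M}\succeq\alpha_k\succ0$. The vectors $\beta_r:=\sigma_{k+r}$ for $1\le r<M$ are disjoint from each other and from $\sigma_k$. By~\eqref{eq:thin} we have $\sigma_k\succeq\beta_r$ and $\beta_r\succeq\sigma_{k+M}$. Hence $\beta_r\succeq\alpha_k$ and $f(\beta_r)=1$. Since $\sigma_k=\alpha_k+\sigma_{k+M}$, we get $\beta_r+\beta_s\succeq\sigma_k$ for $r\ne s$, and so
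\begin{equation}\label{eq:two}
\beta_r+\beta_s\succeq\beta_q\quad\text{for all distinct }q,r,s.
\end{equation}

Let $\rho$ be the sum of the last $2n$ of the $\beta_r$. For $\gamma\in\Gamma$ let $\gamma\rho$ be obtained by applying $\gamma$ to each entry of $\rho$. The map $\gamma\mapsto\gamma\rho$ preserves $R$. We measure $\gamma\rho$ against the other $\beta_r$. For $I\subseteq\{1,\dots,M-1-2n\}$ let $\beta_I:=\sum_{r\in I}\beta_r$, and color $I$ by the list of all values $f(\gamma\rho\pm\beta_I)$. Take $T$ as in Step~1. For $I\subseteq T$ we may then define
\[ F(\gamma,|I|):=f(\gamma\rho-\beta_I),\qquad F(\gamma,-|I|):=f(\gamma\rho+\beta_I). \]
So $F(\gamma,m)$ is defined for $|m|\le4n+2$. It has the following properties.
\begin{enumerate}
\item[(a)] If $F(\gamma,m)\le0$, then $F(\gamma,m+1)=-1$. This follows from~\eqref{eq:add} and $f(\beta_r)=1$.
\item[(b)] $F(\gamma,2n)\le0\le F(\gamma,-2n)$. Indeed, $\pm\gamma\rho$ is a sum of $2n$ thin vectors $w$, and by~\eqref{eq:thin} each satisfies $\beta_r\succeq w$ for all $r\in T$.
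\item[(c)] $F(\mathrm{id},n)\ge0$, by adding $n$ instances of~\eqref{eq:two}.
\item[(d)] If $(\gamma_1,\gamma_2,\gamma_3)\in R^{\boldsymbol\Gamma}$ and $m_1+m_2+m_3=0$, then the values $F(\gamma_i,m_i)$ form a triple in $R^\bS$. For this represent two of the $m_i$ that are both $\ge0$ or both $\le0$ by disjoint subsets of $T$, and the third by their union.
\end{enumerate}
By (a) and (b) there is an integer $h(\gamma)$ with $|h(\gamma)|\le2n$ such that $F(\gamma,m)=1$ for $m<h(\gamma)$ and $F(\gamma,m)=-1$ for $m>h(\gamma)$.

Let $(\gamma_1,\gamma_2,\gamma_3)\in R^{\boldsymbol\Gamma}$, and suppose $\sum_i h(\gamma_i)\ge3$. Put $m_1:=h(\gamma_1)-1$, $m_2:=h(\gamma_2)-1$ and $m_3:=-m_1-m_2$. Then $|m_i|\le 4n+2$ and $m_i<h(\gamma_i)$ for all $i$. So (d) gives $(1,1,1)\in R^\bS$, which is false. In the same way $\sum_ih(\gamma_i)\le-3$ is impossible. Now~\eqref{eq:rigid} yields $h(\mathrm{id})<n$, contradicting (c).

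{\bf Step 4, the fixing set:}
First assume $f(\alpha_k)=0$ for some $k\le k_0$. Let $J:=P_1\cup\dots\cup P_k$. Every letter $\beta$ on $D\setminus J$ satisfies $0\succeq\alpha_k\succeq\pm\beta$, so $f(\beta)=0$. By~\eqref{eq:add}, $f$ vanishes on all vectors on $D\setminus J$. But $f$ is not identically $0$ since $N^\A\neq\emptyset$. So again by~\eqref{eq:add} there is a letter $\alpha$ on $J$ with $f(\alpha)=1$, and $f(\alpha+w)=1$ for all $w$ on $D\setminus J$. Thus $J$ is a fixing set.

Otherwise $\alpha_k\succ\sigma_{k+M}$ for all $k\le k_0$ by Step~3. Let $J$ be the union of the $P_\ell$ with $\ell\le k_0+M+2$. We claim that
\begin{equation}\label{eq:tail}
\alpha_k\succ w\quad\text{if $k\le k_0$ and $w$ is thin on $B_\ell$ with }\ell>k_0+M+2.
\end{equation}
Choose $\ell'\in\{k+M+1,k+M+2\}$ with $\ell'\not\equiv\ell\bmod M$. By~\eqref{eq:thin} we have $\alpha_k\succ\sigma_{k+M}\succeq\sigma_{\ell'}$, and then $\alpha_k\succ\sigma_{\ell'}\succeq w$. This proves~\eqref{eq:tail}.

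Let $\tau:=\sum_{i=1}^{2M}\alpha_{1+iM}$. If $\tau\succeq\alpha_1$, then adding the remaining terms of $\sigma_{1+M}$ would give $\sigma_{1+M}\succeq\alpha_1$. Hence $\alpha_1\succ\tau$. Every vector $w$ on $D\setminus J$ is a sum of $2M$ disjoint vectors as in~\eqref{eq:tail}, two for each residue modulo $M$. So $\tau\succ w$ by~\eqref{eq:add}, and $\alpha_1\succ w$ by~\eqref{eq:trans}. Thus $f(\alpha_1-w)=1$ for all $w$ on $D\setminus J$, and $J$ is a fixing set of size at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Item~\eqref{it:P} follows from Lemma~\ref{lem:peel} and $\bL\to\bS$.

For~\eqref{it:hard} we may assume that negation is an involution fixing $0$. Otherwise replace $\A$ by the set of pairs $(a,a')$ where $a'$ is a negative of $a$, with the relations of $\A$ imposed on first components. This structure is homomorphically equivalent to $\A$, its zero is $(0,0)$, and swapping components is a negation.

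By Lemma~\ref{lem:peel} the substructure $\A^*$ satisfies the assumptions of Lemma~\ref{lem:fixing}. As $\PCSP(\A^*,\bS)$ trivially reduces to $\PCSP(\A,\bS)$, we may assume $\A=\A^*$.

Given a homomorphism $\X_\Psi(\A)\to\bS$, choose a fixing set $J_w$ of size at most $K$ for each $f_w$. Suppose that for some edge $e=(v,u)$ the map $\pi_e$ is injective on $J_v$ and $\pi_e(J_v)\cap J_u=\emptyset$. Then there is $y\in A^E$ such that $y\circ\pi_e$ extends the fixing assignment on $J_v$ and $-y$ extends the one on $J_u$. By~\eqref{eq:minor} we get $f_u(y)=1=f_u(-y)$, which is impossible. So Lemma~\ref{lem:decode} applies.
\end{proof}

As a consequence, $\bL$ bounds all tractable structures with negatives that map to $\bS$, whether they are finite or not.

\begin{corollary}\label{cor:greatest}
Let $\C\to\bS$, and assume $\CSP(\C)$ is not $\NP$-hard. Then every finite substructure $\F$ of $\C$ that has negatives maps to $\bL$.
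\end{corollary}

\begin{proof}
The structure $\C$ is a sandwich for $\F$ and $\bS$.
\end{proof}

Recall that a structure is \emph{affine} if its domain is an abelian group and $x-y+z$ preserves its relations. Affine sandwiches do not suffice for Theorem~\ref{thm:dichotomy}. Let $A=\{0,\pm a,\pm b\}$ and $N^\A=\{b\}$, and let $R^\A$ consist of $(a,-a,b)$ and all permutations of $(x,-x,0)$ for $x\in A$. Then $\pm a\mapsto\pm t$, $\pm b\mapsto\pm1$ defines a homomorphism to $\bL$. In an affine sandwich, however, $R$ would contain the image of
\[ (a,-a,b)-(a,-a,0)+(0,0,0)=(0,0,b), \]
which forces $b$ to have sign $0$.

\section{Amenable sandwiches}

A topological group $G$ is \emph{amenable} if every continuous action of $G$ on a nonempty compact Hausdorff space preserves a Radon probability measure. Groups of automorphisms carry the topology of pointwise convergence.

\begin{theorem}\label{thm:amenable}
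Let $\bZ:=(\Z,\{(x,y,z):x+y+z=0\},\{1\})$, and let $\A_0$ be its induced substructure on $\{-1,0,1\}$. Then
\begin{enumerate}
\item\label{it:affine} the affine structure $\bZ$ is a tractable sandwich for $\A_0$ and $\bS$,
\item\label{it:amenable} but $\CSP(\C)$ is $\NP$-hard for every sandwich $\A_0\to\C\to\bS$ that has an amenable group of automorphisms with finitely many orbits on $C^3$.
\end{enumerate}
\end{theorem}

The idea for~\eqref{it:amenable} is to average the homomorphisms to $\bL$ that Corollary~\ref{cor:greatest} provides. A related use of extreme amenability to get invariant solutions of linear systems is due to Evans~\cite{Ev}. Since there are only finitely many orbits, large finite ratios between values then become unlikely. On the other hand, a linear form with many nonzero coefficients produces many such ratios.

We first need a compact space of homomorphisms. For $u,v\in L$ let
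\[ |u/v|:=\lim_{t\to\infty}|u(t)/v(t)|\in[0,\infty], \]
with $|u/0|:=\infty$ for all $u$. The \emph{profile} of a homomorphism $h\colon\F\to\bL$ is the map
\[ F^2\to\{-1,0,1\}\times[0,\infty],\quad(x,y)\mapsto\bigl(\sgn h(x),\,|h(x)/h(y)|\bigr). \]

\begin{lemma}\label{lem:closed}
For finite $\F$, the profiles of homomorphisms $\F\to\bL$ form a closed set.
\end{lemma}

\begin{proof}
Let $h_1,h_2,\dots$ have convergent profiles. We may assume that $s(x):=\sgn h_m(x)$ does not depend on $m$. Let $r_m(x,y):=|h_m(x)/h_m(y)|$ and $r:=\lim r_m$. On $F':=\{x:s(x)\neq0\}$ we have $r_m(y,x)=1/r_m(x,y)$, and $r_m(x,z)=r_m(x,y)r_m(y,z)$ whenever both factors are finite. So the condition $r(x,y)<\infty$ defines a total preorder $x\le y$ on $F'$. Let $y_1<\dots<y_k$ represent its classes. Put
\[ h(x):=s(x)\,r(x,y_i)\,t^i\quad\text{for $x$ in the class of }y_i, \]
and $h(x):=0$ for $x\notin F'$. Then $h$ has the limit profile and preserves $N$.

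Let $(x_1,x_2,x_3)\in R^\F$ have an entry in $F'$, and let $y$ be a largest such entry. For large $m$ all $r_m(x_j,y)$ are finite, so $h_m(y)$ has the highest power of $t$ in the image of the triple. Hence $\sum_js(x_j)r_m(x_j,y)=0$. The same equation holds for $r$, which shows that $h$ preserves $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amenable}]
For~\eqref{it:affine} note that $\sgn\colon\bZ\to\bS$ is a homomorphism and that linear systems over $\Z$ can be solved in polynomial time.

For~\eqref{it:amenable} let $G$ be the given group, and suppose that $\CSP(\C)$ is not $\NP$-hard. We will verify the assumption of Lemma~\ref{lem:decode} for $\A_0$ and $\C$. Since $\PCSP(\A_0,\C)$ trivially reduces to $\CSP(\C)$, this is a contradiction.

{\bf Step 1, an invariant random profile:}
For $z\in C$ with $(z,z,z)\in R^\C$, let $C_z$ be the set of $c\in C$ for which there is $c'\in C$ such that all permutations of $(c,c',z)$ are in $R^\C$. Every finite $F\subseteq C_z$ is contained in a finite substructure with negatives. By Corollary~\ref{cor:greatest} the substructure $\F$ induced on $F$ maps to $\bL$.

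Let $W:=\{(z,x,y):(z,z,z)\in R^\C,\ x,y\in C_z\}$. Let $\Omega$ be the set of maps
\[ p\colon W\to\{-1,0,1\}\times[0,\infty] \]
such that for all $z$ and all finite $F\subseteq C_z$ the restriction of $p(z,\cdot,\cdot)$ to $F^2$ is the profile of a homomorphism $\F\to\bL$. These conditions are closed by Lemma~\ref{lem:closed}, and any finite number of them can be met. So $\Omega$ is compact and nonempty. The group $G$ acts continuously on $\Omega$ by permuting $W$. Let $\mu$ be an invariant probability measure.

Write $r_p(z,x,y)$ for the second component of $p(z,x,y)$. Its distribution under $\mu$ depends only on the orbit of $(z,x,y)$. There are finitely many orbits, and the open intervals $(b,\infty)$ decrease to the empty set as $b$ grows. Hence there is an integer $b\ge1$ such that
\begin{equation}\label{eq:tight}
\mu\{p\ :\ b<r_p(z,x,y)<\infty\}\le\frac1{100}\quad\text{for all }(z,x,y)\in W.
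\end{equation}
Put $K:=64b^2$.

{\bf Step 2, leading linear forms:}
Let $\varphi\colon\X_\Psi(\A_0)\to\C$, and let $z$ be the image of the zero vector. The image $F$ of $\varphi$ is a finite subset of $C_z$. Draw $p$ from $\mu$, and let $h\colon\F\to\bL$ have the profile $p(z,\cdot,\cdot)$. Then $h\circ\varphi$ yields polymorphisms $f_w$ from $\A_0$ to $\bL$ for $w\in V\cup U$.

Each $f_w$ is nonzero at $(1,\dots,1)$. Let $t^{d_w}$ be the highest power among its values, and let $\lambda_w(x)$ be the coefficient of $t^{d_w}$ in $f_w(x)$. Then $\lambda_w$ is a nonzero labeling of a power of $\A_0$. It is odd and additive on disjoint vectors, so
\[ \lambda_w(x)=\sum_jc_{w,j}x_j \]
for reals $c_{w,j}$. Let $J_w:=\{j:c_{w,j}\neq0\}$. This nonempty set is a measurable function of $p$: it contains $j$ iff $|f_w(x)/f_w(e_j)|<\infty$ for all $x$, where $e_j$ is the $j$-th unit vector.

Let $e=(v,u)$ be an edge with $\pi_e$ injective on $J_v$. By~\eqref{eq:minor} no value of $f_u$ has a higher power than $t^{d_v}$, and the coefficient of $t^{d_v}$ in $f_u(y)$ is $\sum_{j\in J_v}c_{v,j}y_{\pi_e(j)}$. This form is nonzero, so it equals $\lambda_u$. Hence
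\begin{equation}\label{eq:support}
J_u=\pi_e(J_v)\quad\text{whenever $\pi_e$ is injective on }J_v.
\end{equation}

{\bf Step 3, the forms have few variables:}
Fix $w$. We claim that $|J_w|\ge K$ has probability less than $1/4$.

Independently of $p$ and of each other, choose two arguments $x,y$ of $f_w$ with independent entries as follows. Each $x_j$ is uniform in $\{-1,1\}$. Each $y_j$ is uniform in $\{-1,1\}$ with probability $1/K$ and is $0$ otherwise.

Condition on a $p$ with $|J_w|\ge K$, and scale $\lambda:=\lambda_w$ so that the squares of its coefficients sum to $1$. Then $\mathbb{E}\,\lambda(x)^2=1$ and $\mathbb{E}\,\lambda(x)^4\le3$. By the Paley--Zygmund inequality
\[ \Pr\bigl[\,|\lambda(x)|>1/2\,\bigr]\ge3/16. \]
With probability at least $1-(1-1/K)^K>5/8$ the vector $y$ has a nonzero entry in $J_w$. Given this, $\lambda(y)\neq0$ with probability at least $1/2$, as one sees by changing the sign of the first such entry. Further $\mathbb{E}\,\lambda(y)^2=1/K$, so $|\lambda(y)|>1/(2b)$ has probability at most $1/16$. Hence
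\[ \Pr\bigl[\,0<|\lambda(y)|\le1/(2b)\,\bigr]\ge5/16-1/16=1/4. \]
So with probability at least $3/64$ the ratio $|f_w(x)/f_w(y)|$ is finite and greater than $b$.

For fixed $x,y$ this ratio is $r_p(z,\varphi(x),\varphi(y))$. Comparing with~\eqref{eq:tight} we obtain
\[ \frac3{64}\,\mu\{p:|J_w|\ge K\}\le\frac1{100}, \]
which proves the claim.

It follows that for some $p$ at least half of the edges $(v,u)$ have $|J_v|,|J_u|\le K$. Together with~\eqref{eq:support} this is the assumption of Lemma~\ref{lem:decode}.
\end{proof}

By an \emph{$\omega$-categorical Ramsey structure} we mean an $\omega$-categorical homogeneous ordered structure whose finite substructures form a Ramsey class. Its signature may be infinite.

\begin{corollary}\label{cor:Ramsey}
Let $\A_0\to\C\to\bS$. Then $\CSP(\C)$ is $\NP$-hard if $\C$ is finite, or if $\C$ is first-order interpretable in
\begin{enumerate}
\item an $\omega$-categorical Ramsey structure, or
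\item an $\omega$-categorical homogeneous structure whose finite substructures have the extension property for partial automorphisms.
\end{enumerate}
\end{corollary}

\begin{proof}
For finite $\C$ use the trivial group. In the other cases the interpreting structure has an amenable automorphism group. In~(1) this group is extremely amenable~\cite{KPT}, and in~(2) it has a dense increasing union of compact subgroups~\cite{KR}. The group acts continuously on $\C$ by automorphisms, with finitely many orbits on $C^3$. Continuous homomorphic images of amenable groups are amenable, so Theorem~\ref{thm:amenable} applies.
\end{proof}

Finitely many orbits on elements would not be enough in Theorem~\ref{thm:amenable}. The structure $(\Q,\ x+y+z=0,\ x\neq0)$ is a tractable sandwich for $\A_0$ and $\bS$, and the abelian group $\Q^\times$ acts on it with two orbits.

\section{Summary}

For finite $\A\to\bS$ with negatives we showed that either $\bL$ is a sandwich or $\PCSP(\A,\bS)$ is $\NP$-hard. From this we derived that, unless $\mathrm{P}=\NP$, the tractable problem $\PCSP(\A_0,\bS)$ has no tractable sandwich with an $\omega$-categorical Ramsey expansion. More generally, a tractable $\omega$-categorical sandwich could have no $\omega$-categorical expansion with an amenable automorphism group. Structures without such expansions exist~\cite{EHN}, so we are left with the following.

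\begin{problem}
Do $\A_0$ and $\bS$ have a tractable $\omega$-categorical sandwich?
\end{problem}

The zero element is essential for Lemma~\ref{lem:fixing}. If $N^\A=A$ and $\A\to\bS$, then there is no zero, and the relevant part of $\bS$ is Not-All-Equal. This leads to hypergraph $2$-coloring.

\begin{problem}
Let $\A$ be a finite, nonempty, $2$-colorable $3$-uniform hypergraph that is rigid. Is it $\NP$-hard to distinguish hypergraphs that map to $\A$ from those that are not $2$-colorable?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AB} K.~Asimi and L.~Barto. Finitely (in)tractable promise constraint satisfaction problems. arXiv:2010.04618.

\bibitem{AGH} P.~Austrin, V.~Guruswami and J.~H{\aa}stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.} 46 (2017).

\bibitem{BK} D.~Banakh and M.~Kozik. Injective hardness condition for PCSPs. \emph{LICS} 2024.

\bibitem{Ba} L.~Barto. Promises make finite (constraint satisfaction) problems infinitary. \emph{LICS} 2019. arXiv:1909.04878.

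\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin and J.~Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{J. ACM} 68 (2021).

\bibitem{BG19} J.~Brakensiek and V.~Guruswami. An algorithmic blend of LPs and ring equations for promise CSPs. \emph{SODA} 2019. arXiv:1807.05194.

\bibitem{BG21} J.~Brakensiek and V.~Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. \emph{SIAM J. Comput.} 50 (2021).

\bibitem{CKK} L.~Ciardo, M.~Kozik, A.~Krokhin, T.-V.~Nakajima and S.~\v{Z}ivn\'y. 1-in-3 vs.\ Not-All-Equal: dichotomy of a broken promise. \emph{LICS} 2024. arXiv:2302.03456.

\bibitem{DEM} G.~Deng, E.~El Sai, T.~Manders, P.~Mayr, P.~Nakkirt and A.~Sparks. Sandwiches for promise constraint satisfaction. arXiv:2003.07487.

\bibitem{Ev} D.~M.~Evans. Permutation modules for Ramsey structures. Preprint.

\bibitem{EHN} D.~M.~Evans, J.~Hubi\v{c}ka and J.~Ne\v{s}et\v{r}il. Automorphism groups and Ramsey properties of sparse graphs. \emph{Proc. London Math. Soc.} 119 (2019).

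\bibitem{FGRW} V.~Feldman, V.~Guruswami, P.~Raghavendra and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J. Comput.} 41 (2012).

\bibitem{GP} S.~Guzm\'an-Pro. GMSNP and finite structures. arXiv:2406.13529.

\bibitem{KPT} A.~S.~Kechris, V.~G.~Pestov and S.~Todorcevic. Fra\"iss\'e limits, Ramsey theory, and topological dynamics of automorphism groups. \emph{Geom. Funct. Anal.} 15 (2005).

\bibitem{KR} A.~S.~Kechris and C.~Rosendal. Turbulence, amalgamation, and generic automorphisms of homogeneous structures. \emph{Proc. London Math. Soc.} 94 (2007).

\bibitem{Kh} S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. \emph{FOCS} 2002.

\bibitem{KMZ} A.~Kazda, P.~Mayr and D.~Zhuk. Small promise CSPs that reduce to large CSPs. arXiv:2109.07924.

\bibitem{KPS} C.~H.~Kraft, J.~W.~Pratt and A.~Seidenberg. Intuitive probability on finite sets. \emph{Ann. Math. Statist.} 30 (1959).

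\bibitem{KO} A.~Krokhin and J.~Opr\v{s}al. An invitation to the promise constraint satisfaction problem. arXiv:2208.13538.

\bibitem{Ku} O.~Kullmann. Investigations on autark assignments. \emph{Discrete Appl. Math.} 107 (2000).

\bibitem{La} A.~Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639.

\bibitem{Mo} A.~Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.

\bibitem{PRS} M.~Pinsker, J.~Rydval, M.~Sch\"obi, C.~Spiess and P.~Winkler. Three fundamental questions in modern infinite-domain constraint satisfaction. arXiv:2502.06621.

\bibitem{Sa} L.~J.~Savage. \emph{The Foundations of Statistics.} Wiley, 1954.

\end{thebibliography}

\end{document}
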